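\documentclass[11pt,a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{ex}{Example}
\newtheorem{lemma}{Lemma}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\dif}{\mathbin{\triangle}}

\begin{document}
\title{Locally-balanced proposals versus arbitrary local MCMC\\ in discrete spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Locally-balanced proposals are known to be asymptotically optimal among Metropolis-Hastings proposals that reweight a fixed base kernel by a function of the target ratio. We remove this restriction on the competitor for a class of Markov random fields that includes the lattice Ising model at all temperatures above the critical one. In high dimensions, \emph{every} reversible kernel with a given set of local moves is matched, up to an error $\epsilon$, by a locally-balanced proposal with the same moves and with weights of range polynomial in $1/\epsilon$. The comparison holds simultaneously for the spectral gap and for the asymptotic variances of all additive statistics. For general finite targets we find the optimal constant in the original Peskun comparison, which is the minimum of the two smoothness constants rather than their product. Finally, for independent binary variables of diverging total variance, the plain Barker proposal has asymptotically the largest spectral gap of all reversible single-flip chains.
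\end{abstract}

\section{Introduction}
A Markov chain Monte Carlo (MCMC) algorithm on a large discrete space is usually designed in two stages. One fixes a set of local moves, and then decides how often to attempt each of them from each state. In the Metropolis-Hastings (MH) framework the second decision is the choice of a proposal distribution. Any kernel that is reversible for the target $\pi$ is an MH kernel, being its own proposal. Asking for the best proposal therefore amounts to asking for the best reversible kernel with the given moves.

\subsection{Pointwise informed versus arbitrary proposals}
\citet{Zanella} studied \emph{pointwise informed} proposals
\[
Q_g(x,y)=\frac{g(\pi(y)/\pi(x))\,K(x,y)}{Z_g(x)},
\]
where $K$ is a symmetric transition matrix and $g$ is positive. Such a proposal is locally-balanced when $g$ is a \emph{balancing function}, meaning $g(t)=tg(1/t)$. His main result (Theorem 3 in the arXiv version) compares the MH kernel $P_g$ with that of the balancing function $\tilde g(t)=\min\{g(t),tg(1/t)\}$:
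\begin{equation}\label{eq:old}
P_{\tilde g}(x,y)\geq \frac{P_g(x,y)}{c_g\,c_{\tilde g}}\qquad\forall x\neq y.
\end{equation}
Here $c_g$ is the largest value of $Z_g(y)/Z_g(x)$ over neighbouring states. When both constants tend to one, balancing functions are asymptotically optimal in the ordering of \citet{Peskun}.

The competitors in \eqref{eq:old} are very special. A general proposal may inspect the entire configuration before choosing a move, and it has exponentially many free parameters. This freedom matters, since all pointwise informed proposals with a uniform base kernel can be beaten by an arbitrarily large factor (Proposition \ref{prop:limits}).

\subsection{Optimality results in discrete spaces}
Later work has studied tuning within the locally-balanced class for product targets \citep{Sun,Vogrinc}, the associated jump processes \citep{Power,Livingstone}, and Peskun orderings that hold only on sets of high probability \citep{Gagnon}. \citet{Zhou} and \citet{Chang} obtained dimension-free bounds for thresholded informed proposals on sharply unimodal targets. To our knowledge, \eqref{eq:old} has been neither sharpened nor extended to arbitrary competitors.

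Optimization over all reversible kernels is the fastest mixing problem of \citet{Boyd}. It is a convex program at least as large as the state space, as is its analogue for the variance of one statistic \citep{Xi}. For spin systems on $n$ sites, \citet{Roch} showed that the optimum improves on the Gibbs sampler by a factor $O(n)$ at most, and studied site-dependent update rates on trees. These results do not say what a near-optimal kernel looks like in high dimensions.

Our main result, Theorem \ref{thm:main}, answers this question for Markov random fields with good spatial mixing on graphs of polynomial growth. The kernel can be taken to be a locally-balanced MH kernel in which the weight of a move depends on a bounded number of nearby variables. It is thus specified by $O(n)$ numbers.

\subsection{Paper structure}
Section \ref{sec:def} sets up locally-balanced proposals with general weights. Section \ref{sec:peskun} gives the sharp form of \eqref{eq:old}, and Section \ref{sec:main} gives the comparison with arbitrary reversible kernels. Section \ref{sec:barker} treats the Barker proposal, including targets for which $c_g$ is far from one. Section \ref{sec:disc} lists limitations and open problems. Proofs are in the appendix.

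\section{Locally-balanced proposals with general weights}\label{sec:def}
Let $\pi$ be a positive probability mass function on a finite set $\sX$, and put $t_{xy}=\pi(y)/\pi(x)$. Weights $w(x,y)\geq0$ with $Z_w(x)=\sum_y w(x,y)>0$ define the proposal $Q_w(x,y)=w(x,y)/Z_w(x)$. Its MH kernel is
\begin{equation}\label{eq:MH}
P_w(x,y)=\min\left\{\frac{w(x,y)}{Z_w(x)},\frac{t_{xy}\,w(y,x)}{Z_w(y)}\right\},\qquad x\neq y.
\end{equation}
Let $c_w=\max\{Z_w(y)/Z_w(x):w(x,y)w(y,x)>0\}$.

\begin{defi}
The weights $w$, and the proposal $Q_w$, are \emph{locally-balanced} if $\pi(x)w(x,y)=\pi(y)w(y,x)$ for all $x,y$.
\end{defi}
Equivalently, $w(x,y)=g(t_{xy})k(x,y)$ with $g$ a balancing function and $k$ symmetric and nonnegative. The only difference from \citet{Zanella} is that the rows of $k$ need not have equal sums. For such weights $P_w(x,y)=w(x,y)/\max\{Z_w(x),Z_w(y)\}$, and every proposed move is accepted with probability at least $1/c_w$.

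\subsection{Background on efficiency measures}
Unless indicated otherwise, $\E$, $\var$, $\sd$, $\cov$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi)$. For locally-balanced $w$, and in particular for a reversible kernel, set
\[
\sE_w(f)=\frac12\sum_{x,y}\pi(x)w(x,y)(f(y)-f(x))^2,
\]
\[
\Gap(w)=\inf_f\frac{\sE_w(f)}{\var(f)},\qquad
\|h\|_{-1,w}=\sup\{\cov(h,f):\sE_w(f)\leq1\}.
\]
For a reversible kernel $P$, $\Gap(P)$ is one minus the second largest eigenvalue. By the spectral theorem, the asymptotic variance of the ergodic averages of $h$ is
\begin{equation}\label{eq:av}
\var(h,P)=2\|h\|_{-1,P}^2-\var(h)\in[0,\infty].
\end{equation}

\section{Sharp Peskun comparison}\label{sec:peskun}
Given any weights $w$, the weights $\tilde w(x,y)=\min\{w(x,y),t_{xy}w(y,x)\}$ are locally-balanced. We assume $Z_{\tilde w}>0$, which holds whenever $P_w$ is irreducible. In the pointwise case $\tilde w$ corresponds to $\tilde g$.

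\begin{theorem}\label{thm:peskun}
(a) For all $x\neq y$,
\[
P_{\tilde w}(x,y)\geq\frac{P_w(x,y)}{\min\{c_w,c_{\tilde w}\}}.
\]
(b) Let $g(t)=\min\{1,\sqrt t\}$. For every rational $c>1$ there is a sequence of targets and symmetric base kernels along which $c_g\to c$, $c_{\tilde g}\to c$ and
\[
\limsup\ \sup_{g'}\frac{\Gap(P_{g'})}{\Gap(P_g)}\leq\frac1c,
\]
where the supremum is over all balancing functions $g'$.
\end{theorem}
The loss in (a) is at most the square root of the loss in \eqref{eq:old}, and only one of the two constants has to be controlled. By (b) the loss cannot be reduced, even if $\tilde g$ is replaced by the best balancing function and only spectral gaps are compared.

\section{Optimality among all reversible kernels}\label{sec:main}
\subsection{Heuristics: block averages versus global information}
Observe one stationary step of an arbitrary reversible kernel $P$ through a block $B$ of variables. The result is a reversible chain on the block, the projection chain familiar from decomposition arguments \citep{Jerrum}. Its gap is at least that of $P$. If the variables could be split into independent blocks, running all the projections side by side would give a jump process with local rates, the same mean number of jumps as $P$ and no smaller gap. A locally-balanced proposal follows the jumps of such a process almost without rejections.

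Blocks are not independent, so we separate them by corridors that are updated quickly. The difficulty is that the rates of the projections can be huge and irregular, while the corridors may use only a negligible share of the iterations. We handle this by letting the speed of the corridor depend on the current state of the adjacent block.

\subsection{Targets and moves}
Let $G$ be a graph on a set $V$ of $n$ sites, with graph distance $d$, and let $\sX=\{1,\dots,q\}^V$ with $q\geq2$. For $A\subseteq V$ write
\[
E_Af=\E[f\mid x_{V\setminus A}],\qquad D_A(f)=\sum_{i\in A}\|f-E_if\|^2,
\]
where $E_i=E_{\{i\}}$. We assume that, for some $\nu\geq1$ and $b,\gamma\in(0,1]$:
\begin{itemize}
\item[(B1)] every ball of radius $r$ in $G$ has at most $(1+r)^\nu$ sites, for all $r$;
\item[(B2)] $\pi$ is a Markov random field on $G$, and $\pi(x_i\mid x_{V\setminus\{i\}})\geq b$ for all $i,x$;
\item[(B3)] $\gamma\|f-E_Af\|^2\leq D_A(f)$ for all $A\subseteq V$ and all $f$.
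\end{itemize}
Condition (B3) says that the random scan Gibbs sampler on any set $A$, with any boundary condition, has gap at least $\gamma/|A|$. It holds with $\gamma=1$ for product targets. See \citet{Martinelli} for its relation to spatial mixing.

\begin{ex}[Ising model]
Consider the ferromagnetic Ising model on a square torus with bounded, site-dependent fields, as in \citet[Example 3]{Zanella}. Conditions (B1) and (B2) are clear. \citet[Theorem 1.1]{BD} bound the inverse log-Sobolev constant of a ferromagnetic Ising model, uniformly in the fields, in terms of the coupling strength and the zero-field susceptibility. Conditioning only changes fields and deletes sites, and by Griffiths' inequality deletion does not increase that susceptibility. Hence (B3) holds, uniformly in $n$, at every temperature above the critical one.
\end{ex}

Fix an integer $s\geq1$. The allowed moves are given by a family $\sM$ of sets of sites of diameter at most $s$, which contains the singletons and is closed under taking subsets. Write $x\dif y=\{i:x_i\neq y_i\}$. A kernel \emph{has moves in} $\sM$ if it vanishes when $x\dif y\notin\sM$. Single-site updates and updates of small blocks are examples. A statistic $h$ is \emph{additive} if it is a sum of functions each depending on a set of sites of diameter at most $s$.

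\begin{defi}
The weights $w$ have \emph{range} $r$ if they vanish on the diagonal and $w(x,y)$ is determined by the set $x\dif y$ and the values of $x$ and $y$ within distance $r$ of it.
\end{defi}

\subsection{High-dimensional regime}
\begin{theorem}\label{thm:main}
Assume (B1)--(B3). There is $C=C(\nu,b,\gamma,s)$ such that the following holds for $\epsilon\in(0,1/2]$, $r=\epsilon^{-C}$ and $n\geq e^r$. For every $\pi$-reversible kernel $P$ with moves in $\sM$ there is a locally-balanced proposal $Q_w$, with moves in $\sM$ and weights of range $r$, such that
\begin{itemize}
\item[(a)] $\Gap(P_w)\geq(1-\epsilon)\Gap(P)$;
\item[(b)] $\var(h,P_w)\leq(1+\epsilon)\var(h,P)+\epsilon\,n\var(h)$ for every additive $h$;
\item[(c)] $c_w\leq1+e^r/n$.
\end{itemize}
\end{theorem}
As with $\tilde g$ in \eqref{eq:old}, the weights are built from the competitor. The substance of the theorem is that their range depends neither on $P$ nor on $n$; without a bound on the range one could take $w=P$. Choosing $P$ to be the fastest mixing kernel shows that finite-range locally-balanced proposals attain the optimal gap up to a factor $1-\epsilon$.

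For extensive statistics the bound in (b) is purely multiplicative. Suppose that a move changes $h$ by at most $L$ and that $\var(h)\geq cn$. Using $h$ itself as test function in \eqref{eq:av} gives $\var(h,P)\geq(4cn/L^2-1)\var(h)$. For large $n$, (b) then reads $\var(h,P_w)\leq(1+O(\epsilon))\var(h,P)$.

The next result explains the form of Theorem \ref{thm:main}. One cannot insist on the uniform base kernel, and one cannot ask for entrywise domination.

\begin{prop}\label{prop:limits}
Consider single flips on $\{-1,1\}^n$, $n\geq3$.

(a) Let $\pi(x)\propto\exp(Jx_1x_2+J\sum_{i\geq3}x_i)$ and let $K$ be uniform over flips. Then $\Gap(P_g)\leq2/(n-1)$ for every $g$, while some locally-balanced weights of range one satisfy $\liminf_n n\Gap(P_w)\geq2\cosh^2J$.

(b) Let $\pi$ be uniform and let $G$ have no edges. There is a reversible $P$ such that all locally-balanced weights of finite range satisfy $P_w(x,y)\leq P(x,y)/n$ for some $x\neq y$ with $P(x,y)>0$.
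\end{prop}

\section{Optimality of the Barker choice}\label{sec:barker}
\citet[Section 4]{Zanella} singled out the Barker function $g(t)=t/(1+t)$ by optimizing a scaling limit over $g$, for independent bits with probabilities bounded away from $0$ and $1$. We compare the same proposal with all reversible kernels, at finite $n$ and with no such bound. Let
\[
\pi(x)\propto\exp\Big(\sum_i\alpha_ix_i+\sum_{i<j}J_{ij}x_ix_j\Big),\qquad x\in\{-1,1\}^n,
\]
with arbitrary real $\alpha_i$ and a symmetric matrix $J$ with zero diagonal. Conditions (B1)--(B3) are not assumed. Put $\beta=\max_i\sum_j|J_{ij}|$, let $\gamma\in(0,1]$ satisfy $\gamma\var(f)\leq D_V(f)$ for all $f$, and define
\[
N=\frac12\sum_i\var(x_i),\qquad N'=\max\{N,1/\gamma\}.
\]

\begin{theorem}\label{thm:barker}
Let $g(t)=t/(1+t)$ and let $K$ be uniform over single flips. Every reversible single-flip kernel $P$ has $1/\Gap(P)\geq\max\{N,1/2\}$, while
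\[
\frac1{\Gap(P_g)}\leq\big(1+(\gamma N')^{-1/4}\big)^6\,\frac{e^{4\beta}N'}{\gamma}.
\]
In particular $\Gap(P_g)\geq\gamma^2e^{-4\beta}\Gap(P)/128$. For independent components with $N\geq1$,
\[
\Gap(P_g)\geq(1+N^{-1/4})^{-6}\,\Gap(P).
\]
\end{theorem}
When $\beta<1$ one can take $\gamma=1-\beta$ by Dobrushin's condition \citep{Wu}. The Barker proposal is then optimal up to a factor depending on $\beta$ alone. This includes very concentrated targets, for which $N$ is much smaller than $n$ and $c_g$ may be arbitrarily large.

\section{Discussion and future work}\label{sec:disc}
Under (B1)--(B3), global information about the current state does not improve the gap of a local reversible sampler to leading order. Theorem \ref{thm:main} is a structural statement. Its weights come from block marginals of the competitor, and its threshold on $n$ is exponential in a power of $1/\epsilon$. It would be useful to lower that threshold and to learn the weights adaptively.

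The proof uses polynomial growth to cut the graph into blocks, and it uses (B3) throughout. It does not cover expanders, low temperatures or permutation spaces, where Theorem \ref{thm:peskun} still applies. We make no claim about non-reversible competitors, or about part (b) for non-additive statistics.

\begin{thebibliography}{99}\small
\bibitem[Aharonov et~al.(2009)]{AALV} D. Aharonov, I. Arad, Z. Landau and U. Vazirani. The detectability lemma and quantum gap amplification. \emph{STOC}, 2009.
\bibitem[Anshu et~al.(2016)]{AAV} A. Anshu, I. Arad and T. Vidick. Simple proof of the detectability lemma and spectral gap amplification. \emph{Phys. Rev. B} 93, 2016.
\bibitem[Awerbuch(1985)]{Awerbuch} B. Awerbuch. Complexity of network synchronization. \emph{J. ACM} 32, 1985.
\bibitem[Bauerschmidt and Dagallier(2024)]{BD} R. Bauerschmidt and B. Dagallier. Log-Sobolev inequality for near critical Ising models. \emph{Comm. Pure Appl. Math.} 77, 2024.
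\bibitem[Boyd et~al.(2004)]{Boyd} S. Boyd, P. Diaconis and L. Xiao. Fastest mixing Markov chain on a graph. \emph{SIAM Rev.} 46, 2004.
\bibitem[Chang and Zhou(2024)]{Chang} H. Chang and Q. Zhou. Dimension-free relaxation times of informed MCMC samplers on discrete spaces. arXiv:2404.03867.
\bibitem[Gagnon and Maire(2024)]{Gagnon} P. Gagnon and F. Maire. An asymptotic Peskun ordering and its application to lifted samplers. \emph{Bernoulli} 30, 2024.
\bibitem[Jerrum et~al.(2004)]{Jerrum} M. Jerrum, J.-B. Son, P. Tetali and E. Vigoda. Elementary bounds on Poincar\'e and log-Sobolev constants for decomposable Markov chains. \emph{Ann. Appl. Probab.} 14, 2004.
\bibitem[Kastoryano and Brand\~ao(2016)]{KB} M. Kastoryano and F. Brand\~ao. Quantum Gibbs samplers: the commuting case. \emph{Comm. Math. Phys.} 344, 2016.
\bibitem[Livingstone et~al.(2025)]{Livingstone} S. Livingstone, G. Vasdekis and G. Zanella. Foundations of locally-balanced Markov processes. arXiv:2504.13322.
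\bibitem[Martinelli(1999)]{Martinelli} F. Martinelli. Lectures on Glauber dynamics for discrete spin models. \emph{Lecture Notes in Math.} 1717, 1999.
\bibitem[Peskun(1973)]{Peskun} P. Peskun. Optimum Monte-Carlo sampling using Markov chains. \emph{Biometrika} 60, 1973.
\bibitem[Power and Goldman(2019)]{Power} S. Power and J. V. Goldman. Accelerated sampling on discrete spaces with non-reversible Markov processes. arXiv:1912.04681.
\bibitem[Roch(2005)]{Roch} S. Roch. Bounding fastest mixing. \emph{Electron. Commun. Probab.} 10, 2005.
\bibitem[Sun et~al.(2022)]{Sun} H. Sun, H. Dai and D. Schuurmans. Optimal scaling for locally balanced proposals in discrete spaces. \emph{NeurIPS}, 2022.
\bibitem[Vogrinc et~al.(2023)]{Vogrinc} J. Vogrinc, S. Livingstone and G. Zanella. Optimal design of the Barker proposal and other locally balanced Metropolis--Hastings algorithms. \emph{Biometrika} 110, 2023.
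\bibitem[Wu(2006)]{Wu} L. Wu. Poincar\'e and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. \emph{Ann. Probab.} 34, 2006.
\bibitem[Xi and Wang(2026)]{Xi} Y. Xi and T. Wang. Beyond reweighting: certified improvements from new transitions in discrete MCMC. arXiv:2611.15668.
\bibitem[Zanella(2020)]{Zanella} G. Zanella. Informed proposals for local MCMC in discrete spaces. \emph{J. Amer. Statist. Assoc.} 115, 2020. arXiv:1711.07424.
\bibitem[Zhou et~al.(2022)]{Zhou} Q. Zhou, J. Yang, D. Vats, G. Roberts and J. Rosenthal. Dimension-free mixing for high-dimensional Bayesian variable selection. \emph{J. R. Stat. Soc. B} 84, 2022.
\end{thebibliography}

\appendix
\section{Additional calculations and proofs}
\subsection{Proof of Theorem \ref{thm:peskun}}
\begin{proof}
(a) If $\tilde w(x,y)=0$ then $P_w(x,y)=0$, so suppose $\tilde w(x,y)>0$. Put $z=\min\{Z_w(x),Z_w(y)\}$. By \eqref{eq:MH}, $P_w(x,y)\leq\tilde w(x,y)/z$. Since $Z_{\tilde w}\leq Z_w$, the quantity $\max\{Z_{\tilde w}(x),Z_{\tilde w}(y)\}$ is bounded both by $\max\{Z_w(x),Z_w(y)\}\leq c_wz$ and by $c_{\tilde w}\min\{Z_{\tilde w}(x),Z_{\tilde w}(y)\}\leq c_{\tilde w}z$. The claim follows.

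(b) Fix a rational $u\in(1/c,1)$. Let $\kappa$ be the stochastic matrix on $\{0,1,2,3\}$ with
\[
\kappa_{01}=1,\quad\kappa_{12}=1-\kappa_{10}=1/c,\quad\kappa_{23}=1-\kappa_{21}=u,\quad\kappa_{33}=1-\kappa_{32}=u.
\]
Let $\sX$ be the union of disjoint sets $L_0,\dots,L_3$ with $|L_k|\kappa_{kl}=|L_l|\kappa_{lk}$. These exist because $\kappa$ is a rational birth and death matrix. For $x\in L_k$ and $y\in L_l$ put $K(x,y)=\kappa_{kl}/|L_l|$ and $\pi(x)\propto T^k$. Then $K$ is symmetric and stochastic.

Let $T\to\infty$. Both $Z_g$ and $Z_{\tilde g}$ tend to $1,1/c,u,u$ on the four levels, so $c_g,c_{\tilde g}\to c$. By \eqref{eq:MH}, $P_g$ tends to the kernel that sends $L_k$ to the uniform distribution on $L_{\min\{k+1,3\}}$. Its cube has rank one, so $\Gap(P_g)\to1$ by continuity of eigenvalues.

Now let $g'$ be a balancing function, scaled so that $g'(T)=1$ and $g'(1/T)=1/T$. Then $Z_{g'}=1$ on $L_0$ and $Z_{g'}\geq u$ on $L_2$. So $P_{g'}$ leaves $L_1$ with probability at most $1/T+1/(cu)$. Testing with the indicator of $L_1$ gives
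\[
\Gap(P_{g'})\leq\frac{1/T+1/(cu)}{1-\pi(L_1)}\longrightarrow\frac1{cu}.
\]
Finally let $u\uparrow1$ along a diagonal sequence.
\end{proof}

\subsection{Two lemmas}
The first lemma passes from a jump process to the MH kernel. Its point is that the price is an averaged value of $Z_w$ rather than the maximum.

\begin{lemma}\label{lem:transfer}
Let $w$ be locally-balanced on a product space, with $\Gap(w)\geq\lambda$ for some $\lambda\in(0,1]$. Let $a\geq1$ satisfy $|Z_w(x)-Z_w(y)|\leq a$ whenever $w(x,y)>0$. Suppose that there are functions $\zeta_j\geq0$, sets of sites $A_j$ and a number $z$ such that, pointwise and for all $f$,
\[
Z_w\leq\sum_j\zeta_j,\qquad\sum_jE_{A_j}\zeta_j\leq z,\qquad\sum_j\E[\zeta_j(f-E_{A_j}f)^2]\leq a\,\sE_w(f).
\]
If $\delta>0$ and $z\geq a^2/(\lambda\delta^2)$, then for all $h$
\begin{align}
\|h\|_{-1,P_w}&\leq(1+\delta)^2\big(\sqrt z\,\|h\|_{-1,w}+\delta^{-1}\sqrt a\,\sd(h)\big),\label{eq:tr1}\\
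\Gap(P_w)^{-1/2}&\leq(1+\delta)^2\big(\sqrt{z/\Gap(w)}+\delta^{-1}\sqrt a\big).\label{eq:tr2}
\end{align}
\end{lemma}
\begin{proof}
Write $Z=Z_w$. In the $j$-th term of $\sum_j\E[\zeta_jf^2]$ split $f=E_{A_j}f+(f-E_{A_j}f)$. Since $\E[\zeta_j(E_{A_j}f)^2]\leq\E[(E_{A_j}\zeta_j)f^2]$, Minkowski's inequality gives
\begin{equation}\label{eq:number}
\|\sqrt Z f\|\leq\sqrt z\,\|f\|+\sqrt{a\,\sE_w(f)}\qquad\forall f.
\end{equation}
Put $z_0=(1+\delta)^2z$ and $\chi=\min\{1,\sqrt{z_0/Z}\}$. Fix a centred $f$ and let
\[
\Theta=\sqrt{z_0\,\sE_{P_w}(f)}+\frac{a\|f\|}{2\sqrt{z_0}}.
\]
We claim that $\sE_w(\phi f)\leq\Theta^2$ for both $\phi=\chi$ and $\phi=\chi(1-\chi)$. Order each pair with $w(x,y)>0$ so that $Z(x)\leq Z(y)$, and write
\[
(\phi f)(y)-(\phi f)(x)=\phi(y)(f(y)-f(x))+f(x)(\phi(y)-\phi(x)).
\]
For the first term, $w(x,y)\phi(y)^2\leq z_0P_w(x,y)$. For the second,
\[
(\phi(y)-\phi(x))^2\leq(\chi(y)-\chi(x))^2\leq\frac{a^2z_0}{4\max\{Z(x),z_0\}^3}\leq\frac{a^2}{4z_0Z(x)}.
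\]
Minkowski's inequality proves the claim.

Let $v=(1-\chi)f$. It vanishes unless $Z>z_0$, so $\sqrt Z\chi v=\sqrt{z_0}\,v$. Applying \eqref{eq:number} to $\chi v$ gives $\sqrt{z_0}\|v\|\leq\sqrt z\|v\|+\sqrt a\,\Theta$, that is,
\[
\|v\|\leq\delta^{-1}\sqrt{a/z}\;\Theta\leq\Theta.
\]
Hence $\|f\|\leq\sd(\chi f)+\|v\|\leq2\Theta/\sqrt\lambda$. By the assumption on $z$, the second term in the definition of $\Theta$ is then at most $\Theta\delta/(1+\delta)$. It follows that $\Theta\leq(1+\delta)^2\sqrt{z\,\sE_{P_w}(f)}$. Now \eqref{eq:tr1} follows from $\cov(h,f)\leq\|h\|_{-1,w}\Theta+\sd(h)\|v\|$. Taking the supremum over $h$ with $\sd(h)=1$ gives \eqref{eq:tr2}.
\end{proof}

The second lemma is a form of the known principle that a uniform gap implies spatial mixing \citep{Martinelli,KB}. We include a proof, based on the detectability lemma of \citet{AALV} as proved by \citet{AAV}. Recall that the $E_A$ are orthogonal projections. By the Markov property, $E_AE_{A'}=E_{A\cup A'}$ when $d(A,A')\geq2$.

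\begin{lemma}\label{lem:decay}
Assume (B1)--(B3), put $\rho=(1+\gamma4^{-\nu})^{-1/2}$, and let $d(I,J)\geq k$ for an integer $k\geq1$.

(i) Let $\mu$ be $\pi$ conditioned on the values at any set of sites. If $f$ depends only on $x_I$ and $f'$ only on $x_J$, then $|\cov_\mu(f,f')|\leq\rho^k\sd_\mu(f)\sd_\mu(f')$.

(ii) If $\eta=2|I|^2(1+k)^\nu\rho^k/b\leq1$, then $\big|\frac{\pi(x_I,x_J)}{\pi(x_I)\pi(x_J)}-1\big|\leq\eta$ for all $x$.
\end{lemma}
\begin{proof}
(i) The measure $\mu$ satisfies (B2) and (B3) on the free sites; for (B3), multiply $f$ by the indicator of the conditioning event. We work in $L^2(\mu)$ and use only free sites, with distances still measured in $G$.

Number the sites in any order. Given a centred $\phi_0$, let $\phi_i=E_i\phi_{i-1}$ and $e_i=\|\phi_i-\phi_{i-1}\|$, and let $\phi$ be the last $\phi_i$. The norm $\|\phi_j-E_i\phi_j\|$ is zero at $j=i$. At a later step $j$ it does not increase if $j$ is not adjacent to $i$, because $E_i$ and $E_j$ commute. Otherwise it increases by at most $e_j$. Thus $\|\phi-E_i\phi\|\leq\sum_{j\sim i}e_j$. Degrees are at most $2^\nu$, so
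\[
\gamma\|\phi\|^2\leq D_V(\phi)\leq4^\nu\sum_je_j^2=4^\nu(\|\phi_0\|^2-\|\phi\|^2).
\]
This gives $\|\phi\|\leq\rho\|\phi_0\|$.

Let $f$ be centred, $I_l=\{i:d(i,I)\leq l\}$, $f_0=f$ and $f_{l+1}=E_{I_l}f$. By the Markov property $f_l$ depends only on sites in $I_l$. Apply the previous bound to $\phi_0=f_l$, numbering the sites outside $I_l$ first, so that they act trivially. Then $f_{l+1}=E_{I_l}\phi$ and $\|f_{l+1}\|\leq\rho\|f_l\|$. Finally $\cov_\mu(f,f')=\cov_\mu(f_k,f')$.

(ii) By the Markov property, $\pi(x_I\mid x_J)$ is an average of probabilities conditioned on $\{j:d(j,I)=k\}$. So we may assume that $J$ is this set, and $|J|\leq|I|(1+k)^\nu$. Apply the chain rule to both $I$ and $J$. The ratio becomes a product of $|I||J|$ factors $\mu(x_i,x_j)/(\mu(x_i)\mu(x_j))$, where $\mu$ conditions on the sites preceding $i$ in $I$ and $j$ in $J$. By (i) applied to indicators, and by (B2), each factor is within $\rho^k/b$ of one. The claim follows.
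\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Constants in $O(\cdot)$ depend only on $(\nu,b,\gamma,s)$. Let $R\geq4s$ be a multiple of $4$, large in terms of these parameters. Let $(X,Y)$ have law $\pi(x)P(x,y)$, and put
\[
m(A)=n\Pr(X_A\neq Y_A),\qquad m_i=m(\{i\}).
\]
Then $\sum_im_i\leq(1+s)^\nu n$. Testing with the indicator of one value at a site minimizing $m_i$ gives
\begin{equation}\label{eq:gapn}
\Gap(P)=O(1/n).
\end{equation}

\paragraph{Step 1: blocks.}
We use a weighted version of the ball-growing procedure of \citet{Awerbuch}. Give site $i$ the mass $\omega_i=1+\sum_{j\sim i}m_j$, so that $\omega(V)=O(n)$, and let $\theta=R^{-\nu-3}$. Start from $W=V$. While $W$ is nonempty, choose $o\in W$ of largest mass and put $W_k=\{i\in W:d(i,o)\leq3Rk\}$. Take the least $k\geq0$ with $\omega(W_{k+1})\leq(1+\theta)\omega(W_k)$. Declare $W_k$ a block and delete $W_{k+1}$ from $W$.

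The choice of $o$ gives $(1+\theta)^k\leq(1+3Rk)^\nu$, whence $k\theta/2\leq\nu\sqrt{3Rk}$. So blocks have diameter and size at most $R^{O(1)}$. Distinct blocks are more than $3R$ apart. A move meets at most one of them, so $\sum_Bm(B)\leq n$.

The set $V_0$ of sites in no block has mass at most $\theta\omega(V)$. Let $\partial B$ be the set of sites of $B$ with a neighbour outside $B$. Such a neighbour lies in $V_0$, so
\begin{equation}\label{eq:boundary}
|V_0|+\sum_Bm(\partial B)\leq\omega(V_0)=O(nR^{-\nu-3}).
\end{equation}
Discard every block with $m(B)>R^2|B|$. From now on $B$ ranges over the remaining blocks, and $U$ is their union. Then
\begin{equation}\label{eq:budget}
R^2|V\setminus U|+\sum_Bm(B)\leq n+R^2|V_0|\leq n(1+O(1/R)).
\end{equation}
Let $B^+=\{i:d(i,B)\leq R\}$, $H_B=B^+\setminus B$ and $U^+=\bigcup_BB^+$. The sets $B^+$ are more than $R$ apart. Hence the projections $E_{B^+}$ commute and their product is $E_{U^+}$. Also $H_B\subseteq V\setminus U$.

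\paragraph{Step 2: the weights.}
Let $\sigma_k\geq0$ be functions, with $\sigma_k$ not depending on $x_k$. The \emph{Gibbs weights with speeds} $\sigma_k$ equal $\sigma_k(x)\pi(y_k\mid x_{V\setminus\{k\}})$ when $x\dif y=\{k\}$, and zero otherwise. They are locally-balanced, their row sums are at most $\sum_k\sigma_k$, and their Dirichlet form is $\sum_k\E[\sigma_k(f-E_kf)^2]$. Let $w_0$ be the Gibbs weights with speed $1/R$ on $U$ and $R^2$ elsewhere.

Fix a block $B$. Write $x=(\xi,\alpha,\tau)$ for the values on $B$, $H_B$ and $V\setminus B^+$, and put $p_\xi(\alpha)=\pi(\alpha\mid\xi,\tau)$, suppressing $\tau$. Let
\[
F(\xi,\xi')=n\Pr(X_B=\xi,\,Y_B=\xi')\,\mathbf 1\{\xi\neq\xi'\}.
\]
This matrix is symmetric, has total mass $m(B)$, and vanishes unless $\xi\dif\xi'\in\sM$. Define weights for moves inside $B$ by
\[
w_B'\big((\xi,\alpha,\tau),(\xi',\alpha,\tau)\big)=F(\xi,\xi')\,\frac{p_\xi(\alpha)+p_{\xi'}(\alpha)}{2\,\pi(\xi,\alpha\mid\tau)}.
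\]
For $k\in H_B$ let $\kappa_k(\xi,\xi')=\mathbf 1\{d(k,\xi\dif\xi')\leq R\}+\rho^{2R}$ if $\xi\dif\xi'$ meets $\partial B$, and $\kappa_k(\xi,\xi')=0$ otherwise. Let $w_B''$ be the Gibbs weights on $H_B$ with speeds
\[
\sigma_k(x)=\frac{R^2}{\pi(\xi\mid\tau)}\sum_{\xi'}F(\xi,\xi')\kappa_k(\xi,\xi').
\]
Finally set
\[
w_B=w_B'+w_B'',\qquad w=w_0+\sum_Bw_B.
\]
These weights are locally-balanced and have moves in $\sM$. By the Markov property $w_B$ involves only sites within distance $R+1$ of $B$, so $w$ has range $R^{O(1)}$.

We have $\sum_k\kappa_k\leq(1+R+s)^\nu+\rho^{2R}|H_B|=O(R^\nu)$. Averaging the row sums of $w_B$ against $\pi(\xi,\alpha\mid\tau)$ therefore gives
\begin{equation}\label{eq:cost}
E_{B^+}Z_{w_B}\leq m(B)+O(R^{\nu+2})\,m(\partial B).
\end{equation}

\paragraph{Step 3: comparison inside a block.}
Given $f$, let $\bar f_\tau(\xi)=(E_{H_B}f)(\xi,\tau)$. For frozen $\tau$, regard $\bar f_\tau$ as a function on $\sX$ depending only on $x_B$. Then $n\sE_P(\bar f_\tau)=\frac12\sum_{\xi,\xi'}F(\xi,\xi')(\bar f_\tau(\xi)-\bar f_\tau(\xi'))^2$. We claim that
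\begin{equation}\label{eq:key}
\sum_\tau\pi(\tau)\,n\sE_P(\bar f_\tau)\leq(1+1/R)\,\sE_{w_B}(f).
\end{equation}
Write $f_\xi=f(\xi,\cdot,\tau)$, let $p(\cdot)$ denote integration against $p$, and put $e(\xi,\xi')=p_\xi(f_\xi)-p_{\xi'}(f_\xi)$. Then
\begin{equation}\label{eq:split}
\bar f_\tau(\xi)-\bar f_\tau(\xi')=\frac{p_\xi+p_{\xi'}}2\,(f_\xi-f_{\xi'})+\frac{e(\xi,\xi')-e(\xi',\xi)}2.
\end{equation}
Suppose $F(\xi,\xi')>0$ and let $M=\xi\dif\xi'$. By (B2), the ratio $\ell=p_{\xi'}/p_\xi$ is at most $b^{-2|M|}=O(1)$, and it depends only on the sites of $H_B$ adjacent to $M$. If $M$ misses $\partial B$, then $\ell=1$ and $e(\xi,\xi')=0$.

Otherwise, write $e(\xi,\xi')=-\cov_{p_\xi}(\ell,f_\xi)$ and split $f=(f-E_Af)+E_Af$ with $A=\{k\in H_B:d(k,M)\leq R\}$. Use Cauchy--Schwarz for the first part and Lemma \ref{lem:decay}(i) for the second. With (B3) for $p_\xi$, this gives
\begin{align*}
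e(\xi,\xi')^2&\leq O(1)\Big[p_\xi\big((f-E_Af)^2\big)+\rho^{2R}\var_{p_\xi}(f_\xi)\Big]\\
&\leq O(1)\sum_{k\in H_B}\kappa_k(\xi,\xi')\,p_\xi\big((f-E_kf)^2\big).
\end{align*}
By the definition of the speeds,
\[
\sum_{\tau,\xi,\xi'}\pi(\tau)F(\xi,\xi')e(\xi,\xi')^2\leq O(R^{-2})\,\sE_{w_B''}(f).
\]
Square \eqref{eq:split} using $(u+v)^2\leq(1+1/R)u^2+(1+R)v^2$, and apply Jensen's inequality to the first term. The left side of \eqref{eq:key} is then at most $(1+1/R)\sE_{w_B'}(f)+O(1/R)\sE_{w_B''}(f)$. This proves \eqref{eq:key} for large $R$.

\paragraph{Step 4: the gap of $w$.}
In this step and the next, fix $f$ with $\sE_w(f)\leq1$. The weights $w_0$ give $D_V(f)\leq R$ and $D_{V\setminus U}(f)\leq R^{-2}$. By (B3),
\begin{equation}\label{eq:apriori}
\var(f)\leq\frac R\gamma,\qquad\sum_B\|f-E_{B^+}f\|^2\leq\frac R\gamma,\qquad\sum_B\|f-E_{H_B}f\|^2\leq\frac1{\gamma R^2}.
\end{equation}
By Lemma \ref{lem:decay}(i), every function $\phi$ of $x_U$ satisfies
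\begin{equation}\label{eq:far}
\sd(E_{U^+}\phi)\leq\rho^R\sd(\phi).
\end{equation}
Taking $\phi=E_{V\setminus U}f$ we obtain
\begin{equation}\label{eq:sep}
\sd(E_{U^+}f)\leq\|f-E_{V\setminus U}f\|+\rho^R\sd(f)=O(1/R).
\end{equation}

Let $\eta=R^{O(1)}\rho^{R/4}$ bound the error in Lemma \ref{lem:decay}(ii) for $k=R/4$ and all $I$ contained in some $B^+$. For large $R$ we have $\eta\leq R^{-2}$. Put $v_B=\sum_\tau\pi(\tau)\var(\bar f_\tau)$. A variance is a minimum of mean squares, and $\pi(\xi\mid\tau)/\pi(\xi)$ is within $\eta$ of one. Therefore
\[
(1-\eta)v_B\leq\|E_{H_B}f-E_{B^+}f\|^2\leq(1+\eta)v_B.
\]
In particular $\sum_Bv_B=O(R)$, by \eqref{eq:apriori}. From \eqref{eq:key} we also have $n\Gap(P)\sum_Bv_B\leq1+1/R$. Since the $E_{B^+}$ are commuting projections,
\begin{align*}
\var(f)&\leq\var(E_{U^+}f)+\sum_B\|f-E_{B^+}f\|^2\\
&=\var(E_{U^+}f)+\sum_B\|f-E_{H_B}f\|^2+\sum_B\|E_{H_B}f-E_{B^+}f\|^2.
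\end{align*}
The first two terms are $O(R^{-2})$. Hence
\begin{equation}\label{eq:gapw}
\frac1{\Gap(w)}\leq\frac{1+O(1/R)}{n\Gap(P)}+O(R^{-2}).
\end{equation}

\paragraph{Step 5: additive statistics.}
Define $f_B=\sum_\tau\pi(\tau)\bar f_\tau$, a function of $x_B$, and $f^*=\sum_Bf_B$. A move meets at most one block, so convexity and \eqref{eq:key} give
\begin{equation}\label{eq:fstar}
n\sE_P(f^*)=\sum_Bn\sE_P(f_B)\leq1+1/R.
\end{equation}
We show that every additive $h$ satisfies
\begin{equation}\label{eq:cov}
|\cov(h,f-f^*)|\leq O(1/R)\sd(h).
\end{equation}
Let $h_B=h-E_{B^+}h$. Each term of $h$ meets at most one $B^+$. Hence $h-E_{U^+}h=\sum_Bh_B$, the $h_B$ are orthogonal, and $\sum_B\|h_B\|^2\leq\var(h)$. Moreover $h_B$ is orthogonal to every function of $\tau$, including $f_{B'}$ for $B'\neq B$. Thus
\begin{multline}\label{eq:three}
\cov(h,f-f^*)=\cov\big(h,E_{U^+}(f-f^*)\big)\\
+\sum_B\langle h_B,f-E_{H_B}f\rangle+\sum_B\langle h_B,E_{H_B}f-f_B\rangle.
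\end{multline}
By (B3) and convexity, $\gamma\var(f^*)\leq\sum_B|B|\var(f_B)\leq\sum_B|B|v_B\leq R^{O(1)}$. So the first term is $O(1/R)\sd(h)$, by \eqref{eq:far} and \eqref{eq:sep}. The second term has the same bound, by \eqref{eq:apriori} and Cauchy--Schwarz.

For the third term, fix $B$ and let
\[
\psi(\xi,\tau)=\bar f_\tau(\xi)-f_B(\xi)-\sum_{\xi'}\pi(\xi')\big(\bar f_\tau(\xi')-f_B(\xi')\big).
\]
Then $\langle h_B,E_{H_B}f-f_B\rangle=\langle h_B,\psi\rangle$. Under the product measure $\pi(\xi)\pi(\tau)$, the function $\psi$ has mean zero in each variable separately and mean square $v_B-\var(f_B)\leq v_B$.

Let $A$ and $I$ be the sets of sites within distance $R/2$ and $3R/4$ of $B$, and let $J=V\setminus A$. Decompose $h_B$ orthogonally as $h'+h''$, with $h'=h-E_Ah$ and $h''=E_Ah-E_{B^+}h$. Since $h$ is additive and $s\leq R/4$, the Markov property shows that $h'$ depends only on $x_I$. Clearly $h''$ depends only on $x_J$. By Lemma \ref{lem:decay}(ii),
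\begin{align*}
|\E[\psi\mid x_I]|&=\Big|\sum_\tau(\pi(\tau\mid x_I)-\pi(\tau))\psi(\xi,\tau)\Big|\leq\eta\sum_\tau\pi(\tau)|\psi(\xi,\tau)|,\\
|\E[\psi\mid x_J]|&=\Big|\sum_\xi(\pi(\xi\mid x_J)-\pi(\xi))\psi(\xi,\tau)\Big|\leq\eta\sum_\xi\pi(\xi)|\psi(\xi,\tau)|.
\end{align*}
Both conditional expectations have norm at most $\eta\sqrt{v_B}$, so $|\langle h_B,\psi\rangle|\leq2\eta\|h_B\|\sqrt{v_B}$. The third term of \eqref{eq:three} is therefore $O(\eta\sqrt R)\sd(h)$, which proves \eqref{eq:cov}. Combining \eqref{eq:fstar} and \eqref{eq:cov} and taking the supremum over $f$,
\begin{equation}\label{eq:varw}
\|h\|_{-1,w}\leq\sqrt{\frac{1+1/R}n}\,\|h\|_{-1,P}+O(1/R)\sd(h).
\end{equation}

\paragraph{Step 6: the Metropolis-Hastings kernel.}
Apply Lemma \ref{lem:transfer} with $\zeta_B=Z_{w_B}$ and $A_B=B^+$, together with the constant $\zeta_0=R^2|V\setminus U|+n/R$ and $A_0=\emptyset$. By \eqref{eq:boundary}, \eqref{eq:budget} and \eqref{eq:cost} we may take $z$ with $n\leq z\leq n(1+O(1/R))$. By \eqref{eq:apriori} we may take $\lambda=\gamma/R$.

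Since $m(\partial B)\leq m(B)\leq R^2|B|$, we have $\zeta_B\leq b^{-|B^+|}E_{B^+}\zeta_B\leq\exp(R^{O(1)})$. A move changes $O(1)$ of the $\zeta_B$, and it changes $Z_{w_0}$ by $O(R^2)$. Together with the middle bound in \eqref{eq:apriori}, this shows that both conditions on $a$ hold with $a=\exp(R^{O(1)})$.

Take $\delta=1/R$ and suppose $n\geq a^2R^4/\gamma$. Then $z\geq a^2/(\lambda\delta^2)$ and $\sqrt a/\delta\leq\sqrt n/R$. Lemma \ref{lem:transfer}, \eqref{eq:gapw} and \eqref{eq:varw} give
\begin{align*}
\Gap(P_w)^{-1/2}&\leq(1+O(1/R))\Gap(P)^{-1/2}+O(\sqrt n/R),\\
\|h\|_{-1,P_w}&\leq(1+O(1/R))\|h\|_{-1,P}+O(\sqrt n/R)\sd(h).
\end{align*}
By \eqref{eq:gapn}, the first line gives (a) with error $O(1/R)$. Squaring the second line as in Step 3 and using \eqref{eq:av} gives (b) with error $O(1/R)$. Since $Z_w\geq Z_{w_0}\geq bn/R$, we also have $c_w\leq1+aR/(bn)$.

Finally choose $R$ of order $1/\epsilon$, with a large enough constant, and then choose $C$ large. The range of $w$ is then at most $r=\epsilon^{-C}$, and both $a^2R^4/\gamma$ and $aR/b$ are at most $e^r$. \qed

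\subsection{Proof of Theorem \ref{thm:barker}}
\begin{proof}
A single-flip kernel satisfies $\Gap(P)\sum_i\var(x_i)\leq\sum_i\sE_P(x_i)\leq2$. This is an instance of the embedding bound of \citet{Roch}. Together with $\Gap(P)\leq2$ it gives the first claim.

Let $u_i(x)=\alpha_i+\sum_jJ_{ij}x_j$. Up to the irrelevant factor $1/n$, the Barker weight for flipping site $i$ is $\zeta_i=(1-x_i\tanh u_i)/2$, the conditional probability of the opposite value. For these weights $\sE_w=D_V$, so $\Gap(w)\geq\gamma$.

Flipping $i$ changes $\zeta_i$ by at most $1$, and changes $\zeta_j$ by at most $|J_{ij}|$ for $j\neq i$. As $\zeta_i\leq1$, both conditions on $a$ in Lemma \ref{lem:transfer} hold with $A_i=\{i\}$ and $a=1+\beta\leq e^{2\beta}$. The function $u_i$ varies by at most $2\beta$, so
\[
E_i\zeta_i=\frac1{2\cosh^2u_i}\leq e^{4\beta}\,\E\Big[\frac1{2\cosh^2u_i}\Big]=\frac{e^{4\beta}}2\|x_i-E_ix_i\|^2\leq\frac{e^{4\beta}}2\var(x_i).
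\]
We may therefore take $z=e^{4\beta}N'$, $\lambda=\gamma$ and $\delta=(\gamma N')^{-1/4}$. Indeed $z\lambda\delta^2=e^{4\beta}\sqrt{\gamma N'}\geq a^2$. Since $\delta^{-1}=\delta\sqrt{\gamma N'}\leq\delta\sqrt{N'/\gamma}$, inequality \eqref{eq:tr2} yields
\[
\Gap(P_g)^{-1/2}\leq(1+\delta)^3e^{2\beta}\sqrt{N'/\gamma}.
\]
The remaining claims follow from $\delta\leq1$ and $N'\leq(2/\gamma)\max\{N,1/2\}$, and from $\beta=0$, $\gamma=1$ for independent components.
\end{proof}

\subsection{Proof of Proposition \ref{prop:limits}}
\begin{proof}
(a) Put $y_1=y_2=x_1x_2$ and $y_i=x_i$ for $i\geq3$. The weight for flipping $i$ is proportional to $g_i=g(e^{-2Jy_i})$, and $y_2,\dots,y_n$ are i.i.d. In stationarity, site $1$ is thus proposed with probability at most $\E[g_2/(g_2+\dots+g_n)]=1/(n-1)$. Since $\var(x_1)=1$, we get $\Gap(P_g)\leq\sE_{P_g}(x_1)\leq2/(n-1)$.

Now take the weights $\zeta_i$ of the previous proof and multiply $\zeta_1,\zeta_2$ by a constant $M=M(J)\geq1$, large enough for the process on these two sites to have gap at least one. The other sites evolve independently with gap one, so $\Gap(w)\geq1$. For large $n$, Lemma \ref{lem:transfer} applies with $a=2M$, $z=M+n/(2\cosh^2J)$ and $\delta=n^{-1/4}$. The claim follows from \eqref{eq:tr2}.

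(b) Locally-balanced weights of finite range are here constants $w_i$, one for each site. So $P_w$ flips some site with probability at most $1/n$ from every state. Identify states with subsets of $\mathbb Z/n\mathbb Z$. The $n$ pairs of states $(\{i+1\},\{i,i+1\})$ are disjoint, and the $i$-th pair differs at site $i$. Let $P$ exchange the two states of each pair and fix all others.
\end{proof}

\end{document}
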